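\documentclass[12pt, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[left=3cm,top=3cm,right=3cm,bottom=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assumption1}{Assumption W1}
\newtheorem*{assumption2}{Assumption W2}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ran}{\mathcal R}
\newcommand{\e}{\mathrm e}

\begin{document}
\title[Which link condition is needed in Hilbert scales?]
{Which link condition does implicit iteration in Hilbert scales need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Ill-posed problems, Hilbert scales, implicit iteration, link
condition, discrepancy principle, converse results, backward heat equation}
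\subjclass[2020]{47A52, 65J20, 65M30}

\begin{abstract}
Error bounds in Hilbert scales usually rest on Natterer's link condition, a
norm equivalence between the forward operator and a function of the generator
of the scale. We ask which link is really needed by implicit iteration with
the discrepancy principle, when the regularization parameter grows at most
geometrically. We introduce a weaker condition on the angles between the
spectral subspaces of the two operators. For every penalty order $s>0$ it
gives convergence for all solutions and the usual error bounds for smoothness
$0<p\le 2s$. If the modulus of continuity has exact power order, or more
generally is described by a doubling index function, the condition is also
necessary. Mere convergence for one $s$ then implies order optimality, for
$0<p\le2s$, for every $s$. Under the angle condition with degree of
ill-posedness $a$, the optimal rate for $p=2s+b$, $0<b<a$, is equivalent to an
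inequality that does not involve $s$. For the backward heat equation with
bounded measurable coefficients, in the scale of the Dirichlet Laplacian, the
angle condition always holds, whereas the two-sided link condition holds only
for constant isotropic coefficients.
\end{abstract}
\maketitle

\section{Introduction}\label{s1}

Let $X$ and $Y$ be real Hilbert spaces and let $A\in\mathcal L(X,Y)$ be
injective with non-closed range $\Ran(A)$. We want to recover the solution
$x^\dagger$ of
\begin{equation}\label{f11}
Ax=y
\end{equation}
from data $y^\delta$ with $\|y-y^\delta\|\le\delta$; see \cite{ehn96} for
background. Let $B\ge I$ be an unbounded self-adjoint operator in $X$, put
$G=B^{-1}$, and let $(X_r)$ be the Hilbert scale with norms
$\|x\|_r=\|B^rx\|$. The \emph{implicit iteration of order} $s>0$ is
\begin{equation}\label{f12}
x_k^\delta=x_{k-1}^\delta-(A^*A+\alpha_kB^{2s})^{-1}A^*(Ax_{k-1}^\delta-y^\delta),
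\qquad x_0^\delta=0 .
\end{equation}
Other starting values are covered by a translation. We put
$\sigma_n=\sum_{k=1}^n1/\alpha_k$ and call a positive sequence $(\alpha_k)$
\emph{admissible} if $\sigma_n\to\infty$ and $\sigma_{n+1}\le\kappa\sigma_n$
for some $\kappa$ and all $n\ge1$. This is the setting of Hanke and Groetsch
\cite{hg98}, and it includes constant and geometrically decreasing sequences.
Throughout, the sequence is admissible and the iteration is stopped by the
discrepancy principle, that is, at the first $n\ge0$ with
\begin{equation}\label{f13}
\|Ax_n^\delta-y^\delta\|\le C\delta ,
\end{equation}
where $C>1$ is fixed.

Since the work of Natterer \cite{na84}, methods of this kind have been
analyzed under the \emph{link condition}
\begin{equation}\label{f14}
m\|\varrho(G)x\|\le\|Ax\|\le M\|\varrho(G)x\|\qquad(x\in X).
\end{equation}
For $\varrho(t)=t^a$ and $x^\dagger\in X_p$ with $p\le2s+a$, Natterer obtained
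the rate $\delta^{p/(a+p)}$ for Tikhonov regularization. Later work covers
\begin{enumerate}
\item[(i)] a posteriori rules and general filters \cite{ne88,ta96};
\item[(ii)] general functions $\varrho$, intended for infinitely smoothing
operators \cite{ma94,npt05,mt06}, and their relation to range inclusions
\cite{bhty06};
\item[(iii)] the iteration \eqref{f12}, for which Jin and Tautenhahn
\cite{jt11} derive order optimal bounds from \eqref{f14} together with
operator monotonicity and convexity assumptions involving $\varrho$;
\item[(iv)] nonlinear problems with $x^\dagger\notin X_s$, where rates
\cite{hm18} and convergence without any smoothness \cite{hp20} are proved
under a two-sided estimate of type \eqref{f14}.
\end{enumerate}
Less is needed if $x^\dagger\in X_s$. The case $p=s$ requires no link
\cite{nair99}. For $p\ge s$ one can work with the left half of \eqref{f14}
\cite{jt11}, or with a conditional stability estimate \cite{eh18}. To our
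knowledge it has not been determined what has to be assumed if the method is
to work for rough and smooth solutions alike. We therefore ask: \emph{which
relation between $A$ and $B$ is necessary and sufficient for \eqref{f12},
\eqref{f13} to be convergent and order optimal?}

Our answer is a condition on the angles between the spectral subspaces of
$A^*A$ and of $B$, Assumption W1 below. It contains neither $s$ nor $p$, and it
is strictly weaker than \eqref{f14}. We prove the following.
\begin{enumerate}
\item[(a)] For every index function $\varrho$ and every $s>0$, the angle
condition gives convergence for all $x^\dagger\in X$, and the rates of
\cite{jt11} for $0<p\le2s$ (Theorem \ref{t34}).
\item[(b)] Suppose that for some $s>0$ the best possible accuracy on the unit
ball of $X_s$ has the exact order $\delta^{s/(a+s)}$, or the corresponding
order for a doubling function $\varrho$. Then either the angle condition
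holds, or the worst case error of the method of order $s$ is unbounded as
$\delta\to0$ for all $x^\dagger$ outside a meagre set (Theorem \ref{t43}).
\item[(c)] Under the angle condition with $\varrho(t)=t^a$, and for $0<b<a$,
the optimal rate holds for $p=2s+b$ if and only if
$\|x\|_{-b}\le c\|Ax\|^{b/a}\|x\|^{1-b/a}$ (Theorem \ref{t47}). The range
$p\le 2s$ in (a) cannot be enlarged in general.
\item[(d)] For the backward heat equation with bounded measurable coefficients,
in the scale of the Dirichlet Laplacian, \eqref{f14} fails for every $\varrho$
unless the coefficients are constant and isotropic (Theorem \ref{t51}). Yet
the method is order optimal for $0<p\le2s+1$ (Corollary \ref{c52}).
\end{enumerate}
The converse in (b) is a result on finitely smoothing problems. Example
\ref{e45} shows that it is false without the doubling assumption.

The closest earlier necessary and sufficient conditions that we know concern
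projection methods. Their convergence is governed by uniform boundedness and by
angles between subspaces; see Vainikko and H\"amarik \cite{vh85} and
Kindermann \cite{ki16}. Our use of the uniform boundedness principle follows
that model.

Section \ref{s2} introduces the angle condition and two ways of verifying it.
Section \ref{s3} proves the error bounds and Section \ref{s4} the converse
results. Section \ref{s5} is devoted to inverse heat conduction.

\section{Preliminaries}\label{s2}

The letter $c$ denotes positive constants which may change from line to line.
They may depend on the operators, on $\varrho$, on the exponents and on the
method, but not on $n$, $t$, $\delta$, $E$ or the elements being estimated.

\subsection{Properties of the iteration}
Let $T=AG^s$ and
\[
r_n(\lambda)=\prod_{k=1}^n\frac{\alpha_k}{\lambda+\alpha_k},\qquad
g_n(\lambda)=\frac{1-r_n(\lambda)}{\lambda},
\]
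with $r_0=1$ and $\sigma_0=0$. By \cite[Proposition 2.1]{jt11} we have
$x_n^\delta=R_ny^\delta$ and $y^\delta-Ax_n^\delta=r_n(TT^*)y^\delta$, where
we use the notation
\[
R_n=G^sg_n(T^*T)T^*,\qquad S_n=R_nA,\qquad D_n=A(I-S_n)=r_n(TT^*)A .
\]
The elementary inequalities
\begin{equation}\label{f21}
\e^{-\sigma_n\lambda}\le r_n(\lambda)\le(1+\sigma_n\lambda)^{-1}
\end{equation}
give $g_n(\lambda)\le\min\{\sigma_n,1/\lambda\}$. Hence, for $w\in Y$ and
$z\in X_s$,
\begin{align}
\|R_nw\|_s&\le\sqrt{\sigma_n}\,\|w\|,&\|AR_nw\|&\le\|w\|,\label{f22}\\
\|(I-S_n)z\|_s&\le\|z\|_s,&\sqrt{\sigma_n}\,\|D_nz\|&\le\|z\|_s.\label{f23}
\end{align}
Moreover,
\begin{equation}\label{f24}
\bigl|\,\|y^\delta-Ax_n^\delta\|-\|D_nx\|\,\bigr|\le\|y^\delta-Ax\|
\qquad(x\in X).
\end{equation}
If $x\ne0$, then $Ax$ is nonzero and orthogonal to the kernel of $T^*$. So
$\|D_nx\|$ is positive and decreases strictly to $0$. In particular, the rule
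\eqref{f13} terminates. We also note that
\begin{equation}\label{f25}
\text{for $y^\delta=Ax\neq0$ and $\delta=\|D_nx\|/C$, the stopping index is $n$.}
\end{equation}

\begin{remark}\label{r21}
We use only three properties of the filters: \eqref{f21}, the inequality
$r_n<r_{n-1}$ on $(0,\infty)$, and the possibility of deforming $r_{n-1}$
continuously into $r_n$ through functions that obey \eqref{f21} with a
parameter in $[\sigma_{n-1},\sigma_n]$. The functions
$(1+\sigma_n\lambda)^{-1}$ have these properties. So all our results also hold
for ordinary Tikhonov regularization with the discrepancy principle on the
grid $(1/\sigma_n)$.
\end{remark}

Let $\Delta(x^\dagger,\delta)$ be the supremum of $\|x_n^\delta-x^\dagger\|$
over all $y^\delta$ with $\|Ax^\dagger-y^\delta\|\le\delta$, where $n$ is the
stopping index. The method is \emph{convergent} if
$\Delta(x^\dagger,\delta)\to0$ as $\delta\to0$ for every $x^\dagger\in X$. For
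$p>0$ put
\[
M_{p,E}=\{x:\|x\|_p\le E\},\qquad
\omega_p(\delta)=\sup\{\|x\|:\|x\|_p\le1,\ \|Ax\|\le\delta\}.
\]
No method has a worst case error on $M_{p,E}$ below $E\omega_p(\delta/E)$,
because the data $y^\delta=0$ do not distinguish $x$ from $-x$. The method is
\emph{order optimal for} $p$ if
$\Delta(x^\dagger,\delta)\le cE\omega_p(\delta/E)$ for all
$x^\dagger\in M_{p,E}$ and $0<\delta\le E$.

\subsection{Link assumptions}
An \emph{index function} is a continuous, strictly increasing function
$\varrho:(0,\infty)\to(0,\infty)$ with $\varrho(0+)=0$. For $p>0$ we write
$\psi_p(t)=t^p\varrho(t)$. This is a bijection of $(0,\infty)$, and
\begin{equation}\label{f26}
\psi_p^{-1}(N\delta)\le N^{1/p}\psi_p^{-1}(\delta)\qquad(N\ge1).
\end{equation}
Let $P_t$ and $Q_t$ be the spectral projections of $G$ and of
$|A|=(A^*A)^{1/2}$, respectively, for the interval $[t,\infty)$. Thus
$\Ran(P_t)$ consists of low frequencies and $\Ran(Q_t)$ of elements that are
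well visible in the data.

\begin{assumption1}[angle condition]
There are an index function $\varrho$ and constants $\gamma<1$, $K\ge1$ such
that for all $t>0$
\[
\text{(i)}\quad\bigl\|P_t\,(I-Q_{\varrho(t/K)/K})\bigr\|\le\gamma,
\qquad
\text{(ii)}\quad\bigl\|(I-P_t)\,Q_{K\varrho(Kt)}\bigr\|\le\gamma .
\]
\end{assumption1}

Part (i) says that a poorly visible element cannot be almost purely of low
frequency. Part (ii) says that a well visible element cannot be almost purely
of high frequency. The number $\gamma$ need not be small. The constant inside
$\varrho$ is essential for infinitely smoothing problems.

Our second assumption is used only for $p>2s$. It is void for $b=0$.

\begin{assumption2}
For some $b\ge0$ and $K\ge1$, with the same $\varrho$,
\[
\|x\|_{-b}\le Kt^b\Bigl(\frac{\|Ax\|}{\varrho(t/K)}+\|x\|\Bigr)
\qquad(x\in X,\ t>0).
\]
\end{assumption2}

Both assumptions persist when $K$ is increased, and it suffices to verify them
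for $t\le t_0$, where $t_0\le1$. Indeed, for $t_0<t\le1$ we obtain W1(i) from
the case $t=t_0$ on replacing $K$ by $K/t_0$, and $P_t=0$ for $t>1$. For
$t>t_0$ and large $K$, the projection $Q_{K\varrho(Kt)}$ vanishes and W2 is
trivial.

\begin{proposition}\label{p22}
Up to a change of the constants, W1(i) is equivalent to
\begin{equation}\label{f27}
\|x\|\le K\Bigl(\frac{\|Ax\|}{\varrho(t/K)}+\|(I-P_t)x\|\Bigr)
\qquad(x\in X),
\end{equation}
and W1(ii) is equivalent to the existence, for every $x\in X$, of an element
$z$ with
\begin{equation}\label{f28}
z\in\Ran(P_t),\qquad\|z\|\le K\|x\|,\qquad
\|A(x-z)\|\le K\varrho(Kt)\|x\| .
\end{equation}
Here $t$ may range over all positive numbers or over all small ones.
\end{proposition}
\begin{proof}
Put $\beta=(1-\gamma^2)^{-1/2}$. Assume W1(i), and let $\tau=\varrho(t/K)/K$
and $x'=(I-Q_\tau)x$. Since $\|P_tx'\|\le\gamma\|x'\|$, we have
\[
\|x'\|\le\beta\|(I-P_t)x'\|\le\beta\bigl(\|(I-P_t)x\|+\|Q_\tau x\|\bigr).
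\]
Together with $\|Q_\tau x\|\le\|Ax\|/\tau$ this gives \eqref{f27} with the
constant $(1+\beta)K$. Conversely, if \eqref{f27} holds and $Q_\tau x=0$ for
$\tau=\varrho(t/K)/(2K)$, then $\|x\|\le2K\|(I-P_t)x\|$. This gives W1(i).

Assume W1(ii) and let $\tau=K\varrho(Kt)$. The map
$P_t:\Ran(Q_\tau)\to\Ran(P_t)$ is bounded below by $1/\beta$. So its adjoint
$Q_\tau:\Ran(P_t)\to\Ran(Q_\tau)$ has a right inverse of norm at most $\beta$.
Hence there is $z\in\Ran(P_t)$ with $Q_\tau z=Q_\tau x$ and
$\|z\|\le\beta\|x\|$, and then $\|A(x-z)\|\le\tau(1+\beta)\|x\|$. Conversely,
assume \eqref{f28}, let $\tau=2K\varrho(Kt)$, and let $x\in\Ran(Q_\tau)$ be a
unit vector. Then $\|Q_\tau(x-z)\|\le1/2$. Therefore
$1/2\le(x,z)\le K\|P_tx\|$, which gives W1(ii).
\end{proof}

Inequalities similar to \eqref{f27} are used by Hohage and Weidling
\cite{hw17} to verify variational source conditions.

\subsection{Verifying the assumptions}

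\begin{proposition}\label{p23}
Assumption W1 holds in each of the following cases:
\begin{enumerate}
\item[(i)] the link condition \eqref{f14} holds;
\item[(ii)] $|A|=\varrho(G_1)$ for a bounded, injective, positive operator
$G_1$, and $\Ran(G_1^b)=\Ran(G^b)$ for one $b>0$, however small.
\end{enumerate}
If $\varrho(t)/t^b$ is nondecreasing near $0$, then W2 holds as well. Here $b$
is arbitrary in case (i) and is the given number in case (ii).
\end{proposition}
\begin{proof}
In case (i), the left half of \eqref{f14} gives
$\|P_tx\|\le\|Ax\|/(m\varrho(t))$ and hence \eqref{f27}. The right half gives
\eqref{f28} with $z=P_tx$.

In case (ii), the operator $U=G_1^{-b}G^b$ and its inverse are bounded by the
closed graph theorem. Since $Q_{\varrho(\tau)}$ is the spectral projection of
$G_1$ for $[\tau,\infty)$,
\[
\|(I-Q_{\varrho(\tau)})P_t\|
=\|(I-Q_{\varrho(\tau)})G_1^b\,U\,G^{-b}P_t\|\le\|U\|(\tau/t)^b .
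\]
In the same way $\|(I-P_t)Q_{\varrho(\tau)}\|\le\|U^{-1}\|(t/\tau)^b$. Taking
$\tau=t/K$ and $\tau=Kt$, respectively, with $K$ large, we get W1.

For the last claim put $G_1=G$ and $U=I$ in case (i). In both cases
$G^b=U^*G_1^b$ and $\|\varrho(G_1)x\|\le c\|Ax\|$. The monotonicity assumption
gives $\tau^b/\varrho(\tau)\le ct^b/\varrho(t)$ for $t\le\tau\le\|G_1\|$.
Splitting the spectrum of $G_1$ at $t$ yields
$\|G_1^bx\|\le ct^b\|Ax\|/\varrho(t)+t^b\|x\|$, and W2 follows.
\end{proof}

\section{Error bounds for the discrepancy principle}\label{s3}

In this section $n$ is the stopping index. We begin with a stability estimate
that takes the place of the usual interpolation inequality.

\begin{proposition}\label{p31}
Assume W1(i) and W2. For $-b\le q\le s$, $x\in X_s$ and $t>0$,
\begin{equation}\label{f31}
t^q\|x\|_q\le c\Bigl(\frac{\|Ax\|}{\varrho(t)}+t^s\|x\|_s\Bigr).
\end{equation}
\end{proposition}
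\begin{proof}
For $q=0$ use \eqref{f27} with $Kt$ in place of $t$, together with
$\|(I-P_{Kt})x\|\le(Kt)^s\|x\|_s$. The case $q=-b$ then follows from W2 with
$Kt$ in place of $t$. Finally,
$t^q\|x\|_q\le t^{-b}\|x\|_{-b}+t^s\|x\|_s$ by the spectral theorem.
\end{proof}

\subsection{The high order case}
As in \cite{hm18,hp20}, we compare the iterate with a smooth auxiliary
element. Those papers take a function of $B$ applied to $x^\dagger$, and the
upper bound in \eqref{f14} shows that it fits the data. We do not have this
bound, and instead add a correction supplied by \eqref{f28}. The smoothness of
$x^\dagger$ is measured by
\[
\eta(t)=\bigl\|\min\{1,(tB)^s\}\,x^\dagger\bigr\| .
\]
This function is continuous and nondecreasing, $\eta(0+)=0$, and $\eta(t)$
dominates both $\|(I-P_t)x^\dagger\|$ and $t^s\|P_tx^\dagger\|_s$.

\begin{proposition}\label{p32}
Assume W1, and let $K$ be the constant in \eqref{f28}. If $x^\dagger\in X$ and
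$t>0$ satisfy $2K\varrho(t)\eta(t)\le(C-1)\delta$, then
\begin{equation}\label{f32}
\Delta(x^\dagger,\delta)\le c\,\bigl(1+\psi_s(t)\bigr)\frac{\delta}{\varrho(t)} .
\end{equation}
\end{proposition}
\begin{proof}
Apply \eqref{f28}, with $t/K$ in place of $t$, to $(I-P_{t/K})x^\dagger$. Call
the resulting element $z'$ and put $z=P_{t/K}x^\dagger+z'$. Since
$\eta(t/K)\le\eta(t)$,
\begin{equation}\label{f33}
\|x^\dagger-z\|+t^s\|z\|_s\le c\,\eta(t)\le\frac{c\,\delta}{\varrho(t)},
\qquad
\|y^\delta-Az\|\le\delta+K\varrho(t)\eta(t)\le\frac{C+1}2\,\delta .
\end{equation}
If $n\ge2$, then \eqref{f23} and \eqref{f24} give
\[
C\delta<\|y^\delta-Ax_{n-1}^\delta\|
\le\frac{C+1}2\,\delta+\sigma_{n-1}^{-1/2}\|z\|_s .
\]
By admissibility, $\delta\sqrt{\sigma_n}\le c\|z\|_s$. For $n\le1$ we have
$\delta\sqrt{\sigma_n}\le c\delta$. From
$x_n^\delta-z=R_n(y^\delta-Az)-(I-S_n)z$, \eqref{f22} and \eqref{f23} we
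obtain in all cases
\[
\|x_n^\delta-z\|_s\le c\,(\|z\|_s+\delta).
\]
Also $\|A(x_n^\delta-z)\|\le2C\delta$ by \eqref{f13} and \eqref{f33}. Now apply
\eqref{f31} with $q=b=0$ to $x_n^\delta-z$ and use \eqref{f33} again.
\end{proof}

\subsection{The low order case}
The duality step \eqref{f35} below is the one in
\cite[Proposition 2.8]{jt11}; see also \cite{eh18}.

\begin{proposition}\label{p33}
Assume W1(i) and W2, and let $s\le p\le2s+b$. For $x^\dagger\in M_{p,E}$ and
$0<\delta\le E$,
\begin{equation}\label{f34}
\Delta(x^\dagger,\delta)\le cE\bigl[\psi_p^{-1}(\delta/E)\bigr]^p .
\end{equation}
\end{proposition}
\begin{proof}
Put $t=\psi_p^{-1}(\delta/E)$ and $N=Et^{p-s}$. Consider any finite sequence
of parameters, with residual function $r$ and sum of reciprocals $\sigma$. Its
error for exact data is $w=G^sr(T^*T)B^sx^\dagger$. Let
$J=\|r(T^*T)^{1/2}B^sx^\dagger\|$. Since $(1+\sigma\lambda)r^2\le r$,
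\begin{equation}\label{f35}
\|w\|_s^2+\sigma\|Aw\|^2\le J^2=(B^{2s-p}w,B^px^\dagger)\le E\|w\|_{2s-p}.
\end{equation}
If $\|Aw\|\le(C+1)\delta$, then \eqref{f31} with $q=2s-p$ gives
$J^2\le c(N^2+NJ)$, so that $J\le cN$. We have shown that
\begin{equation}\label{f36}
\|Aw\|\le(C+1)\delta\quad\text{implies}\quad
\|w\|_s+\sqrt\sigma\,\|Aw\|\le cN .
\end{equation}
By \eqref{f24} this applies to $(\alpha_1,\dots,\alpha_n)$. Hence
$\|(I-S_n)x^\dagger\|_s\le cN$.

Next we show that $\delta\sqrt{\sigma_n}\le cN$. For $n\le1$ this follows from
$\delta=N\psi_s(t)$ and $t\le\psi_p^{-1}(1)$. For $n\ge2$, continuity gives
$\tilde\alpha\ge\alpha_n$ such that the sequence
$(\alpha_1,\dots,\alpha_{n-1},\tilde\alpha)$ has discrepancy exactly
$C\delta$. For this sequence $(C-1)\delta\le\|Aw\|\le(C+1)\delta$ and
$\sigma\ge\sigma_{n-1}\ge\sigma_n/\kappa$. So the claim follows from
\eqref{f36}.

By \eqref{f22} we now have $\|x_n^\delta-x^\dagger\|_s\le cN$. Since
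$\|A(x_n^\delta-x^\dagger)\|\le(C+1)\delta$, estimate \eqref{f31} with $q=0$
yields $\|x_n^\delta-x^\dagger\|\le cEt^p$.
\end{proof}

\subsection{Convergence and order optimality}

\begin{theorem}\label{t34}
Assume W1 with an arbitrary index function $\varrho$. For every $s>0$, every
admissible sequence and every $C>1$, the method \eqref{f12}, \eqref{f13} is
convergent, and \eqref{f34} holds for $0<p\le2s$, $x^\dagger\in M_{p,E}$ and
$0<\delta\le E$. If W2 also holds, the range extends to $0<p\le2s+b$.
\end{theorem}
\begin{proof}
If $x^\dagger=0$, then $n=0$ and the error vanishes. Otherwise, for small
$\delta$ there is $t=t(\delta)$ with $2K\varrho(t)\eta(t)=(C-1)\delta$, and
$t(\delta)\to0$. Proposition \ref{p32} gives
$\Delta(x^\dagger,\delta)\le c\,\eta(t(\delta))\to0$.

Let $p\le s$. Then $\eta(t)\le Et^p$, and Proposition \ref{p32} applies with
$t$ defined by $2KE\psi_p(t)=(C-1)\delta$. This $t$ is bounded because
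$\delta\le E$. So $\Delta(x^\dagger,\delta)\le cEt^p$, and \eqref{f34} follows
from \eqref{f26}. The case $p\ge s$ is Proposition \ref{p33}.
\end{proof}

For $s>0$, Theorem \ref{t34} and Proposition \ref{p23}(i) recover the rate of
\cite[Theorem 4.6]{jt11} without its operator monotonicity and convexity
hypotheses. The remaining hypothesis there, in the low order case, is the
monotonicity of $\varrho(t)/t^{p-2s}$, which gives W2.

The usual lower bound for $\omega_p$ uses the right half of \eqref{f14}. The
next result shows that W1(ii) can replace it.

\begin{proposition}\label{p35}
Assume W1(ii) and one of the following conditions:
\begin{enumerate}
\item[(i)] for some $\vartheta\in(0,1)$ and all small $t$, the interval
$(\vartheta t,t)$ meets the spectrum of $G$;
\item[(ii)] for some $s>0$ and all small $t$, $\omega_s(\psi_s(t))\ge t^s/c$.
\end{enumerate}
Then $[\psi_p^{-1}(\delta)]^p\le c\,\omega_p(\delta)$ for every $p>0$ and
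$0<\delta\le1$. In particular, \eqref{f34} implies order optimality for $p$.
\end{proposition}
\begin{proof}
It suffices to find, for small $t$, an element $u$ with
\[
\|u\|\ge1/2,\qquad\|u\|_p\le ct^{-p},\qquad\|Au\|\le c\varrho(t).
\]
Then $t^pu/c$ shows that $\omega_p(\psi_p(t))\ge t^p/(2c)$, and the remaining
$\delta\le 1$ are covered by the monotonicity of $\omega_p$.

In case (i) let $\tau=t/K$ and take a unit vector $x$ in the spectral subspace
of $G$ for $(\vartheta\tau,\tau)$. Choose $z\in\Ran(P_\tau)$ by \eqref{f28}.
Since $z\perp x$, the element $u=x-z$ has the required properties.

In case (ii) there is $v$ with $\|v\|=1$, $\|v\|_s\le ct^{-s}$ and
$\|Av\|\le c\varrho(t)$. Let $\tau=\varepsilon t$ and $x=(I-P_\tau)v$, where
the constant $\varepsilon\le1/K$ is so small that
$\|x\|\le c\varepsilon^s\le1/(2+2K)$. Choose $z\in\Ran(P_\tau)$ by
\eqref{f28}. Then $u=v-(x-z)$ lies in $\Ran(P_\tau)$ and has the required
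properties.
\end{proof}

\section{Converse results}\label{s4}

Fix $s>0$ and an admissible sequence. For $n\ge1$ define $t_n$ by
$\psi_s(t_n)=\sigma_n^{-1/2}$. Then $t_n$ decreases to $0$, and
$t_n\le\kappa^{1/(2s)}t_{n+1}$ by \eqref{f26}. For $t\le t_1$ let $n(t)$ be
the last index with $t_n\ge t$. For $t>0$ let $F(t)$ be the spectral
projection of $TT^*$ for $[0,\psi_s(t)^2]$. In view of \eqref{f21},
\begin{equation}\label{f41}
t\le t_{n(t)}\le ct,\qquad\|F(t)Ax\|\le\e\,\|F(t)D_{n(t)}x\|
\qquad(t\le t_1,\ x\in X).
\end{equation}

\subsection{Necessity of the angle condition}
We now assume no link at all. We only suppose that the order of the best
possible accuracy on the unit ball of $X_s$ is given by a doubling index
function $\varrho$. That is, for some $c_0\ge1$,
\begin{gather}
c_0^{-1}t^s<\omega_s(\psi_s(t))\le c_0t^s\qquad(0<t\le1),\label{f42}\\
\varrho(2t)\le c_0\varrho(t)\qquad(t>0).\label{f43}
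\end{gather}
The main case is $\omega_s(\delta)\asymp\delta^{s/(a+s)}$, with
$\varrho(t)=t^a$.

Since $\omega_s\le1$, the upper bound in \eqref{f42} holds for all $t>0$. By
homogeneity it gives $\|x\|\le c_0\max\{\|Ax\|/\varrho(t),\,t^s\|x\|_s\}$. With
$t=t_n$, \eqref{f22} and \eqref{f23} this yields
\begin{equation}\label{f44}
\|R_n\|\le c_0/\varrho(t_n),\qquad\|(I-S_n)z\|\le c_0t_n^s\|z\|_s .
\end{equation}
The lower bound in \eqref{f42} provides, for $0<t\le1$, elements $v_t$ with
\begin{equation}\label{f45}
\|v_t\|=1,\qquad\|v_t\|_s\le c_0t^{-s},\qquad\|Av_t\|\le c_0\varrho(t).
\end{equation}
Let
\[
Z=\Bigl\{x\in X\setminus\{0\}:\ \limsup_{\delta\to0}\Delta(x,\delta)<\infty\Bigr\}.
\]
The stopping rule makes the method nonlinear. The first step is to extract two
linear estimates from it.

\begin{proposition}\label{p41}
Assume \eqref{f42} and \eqref{f43}, and let $Z$ be of second category in $X$.
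Then there is $c_1\ge1$ such that
\begin{equation}\label{f46}
\|S_n\|\le c_1,\qquad\|D_n\|\le c_1\varrho(t_n)\qquad(n\ge1).
\end{equation}
\end{proposition}
\begin{proof}
Let $x\in Z$. By \eqref{f25},
$\|S_nx-x\|\le\Delta(x,\|D_nx\|/C)$, and $\|D_nx\|\to0$. So $(S_nx)$ is
bounded. The uniform boundedness principle gives $\sup_n\|S_n\|<\infty$.

Put $N=(2c_0^2)^{1/s}$. Let $n$ be so large that $Nt_n\le1$, and let
$v=v_{Nt_n}$. By \eqref{f44} and \eqref{f45},
\[
\|v-S_kv\|\le c_0^2\,t_k^s(Nt_n)^{-s}\le\tfrac12\qquad\text{for all }k\ge n .
\]
For $x\in Z$ consider the noise level and the data
\[
\delta=\frac{\|D_nx\|}{C+2},\qquad y^\delta=Ax+\delta\,\frac{Av}{\|Av\|}.
\]
By \eqref{f24}, the discrepancy at every index $j\le n$ is at least
$(C+1)\delta$. So the stopping index $k$ exceeds $n$. Since
$x_k^\delta=S_kx+\delta S_kv/\|Av\|$, we find
\[
\frac{\|D_nx\|}{2(C+2)c_0\varrho(Nt_n)}\le\frac{\delta\|S_kv\|}{\|Av\|}
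\le\Delta(x,\delta)+\bigl(1+\sup_j\|S_j\|\bigr)\|x\| .
\]
The right side stays bounded as $n\to\infty$. A second application of the
uniform boundedness principle gives $\|D_n\|\le c\varrho(Nt_n)$, and
\eqref{f43} completes the proof.
\end{proof}

\begin{proposition}\label{p42}
Conditions \eqref{f42}, \eqref{f43} and \eqref{f46} imply W1.
\end{proposition}
\begin{proof}
\emph{First step: W1(i).} Let $t$ be small and $n=n(\varepsilon t)$, where the
constant $\varepsilon$ is chosen by \eqref{f41} so that $c_0t_n^s\le t^s/2$.
From
\[
x=R_nAx+(I-S_n)P_tx+(I-S_n)(I-P_t)x
\]
and \eqref{f44} we obtain
\[
\|x\|\le\frac{c_0\|Ax\|}{\varrho(\varepsilon t)}+\frac12\|x\|
+(1+c_1)\|(I-P_t)x\| .
\]
This gives \eqref{f27}.

\emph{Second step: an inverse inequality.} By \eqref{f41}, \eqref{f46} and
\eqref{f43} we have $\|F(t)A\|\le c\varrho(t)$ for $t\le t_1$. The same bound
is trivial for $t>t_1$. Now
\[
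\|S_nx\|_s=\|(TT^*)^{1/2}g_n(TT^*)Ax\|,\qquad
\sqrt\lambda\,g_n(\lambda)\le\min\{\sqrt{\sigma_n},\lambda^{-1/2}\}.
\]
We split the spectrum of $TT^*$ at the points $\psi_s(2^jt_n)^2$, $j\ge0$, and
use \eqref{f43} to get
\begin{equation}\label{f47}
\|S_nx\|_s\le c\Bigl(\frac{\varrho(t_n)}{\psi_s(t_n)}
+\sum_{j\ge0}\frac{\varrho(2^{j+1}t_n)}{\psi_s(2^jt_n)}\Bigr)\|x\|
\le c_2\,t_n^{-s}\|x\| .
\end{equation}

\emph{Third step: W1(ii).} Let $N=(4c_2)^{1/s}$, let $t$ be small and let
$n=n(Nt)$. By \eqref{f41} and \eqref{f46} there is $K$, independent of $t$,
such that $\tau:=K\varrho(Kt)\ge2\|D_n\|$. For a unit vector
$x\in\Ran(Q_\tau)$ we have $\|Q_\tau(x-S_nx)\|\le\|D_nx\|/\tau\le1/2$. Hence,
by \eqref{f47},
\[
\frac12\le(x,S_nx)\le c_1\|P_tx\|+t^s\|S_nx\|_s\le c_1\|P_tx\|+\frac14 .
\]
Thus $\|P_tx\|\ge1/(4c_1)$, which gives W1(ii).
\end{proof}

We arrive at the answer to the question of the introduction.

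\begin{theorem}\label{t43}
Let \eqref{f42} and \eqref{f43} hold for one $s=s_0>0$ and an index function
$\varrho$. Then the following statements are equivalent.
\begin{enumerate}
\item[(a)] For the order $s_0$, some admissible sequence and some $C>1$, the
set of all $x^\dagger$ with
$\limsup_{\delta\to0}\Delta(x^\dagger,\delta)<\infty$ is of second category in
$X$.
\item[(b)] The angle condition W1 holds with $\varrho$.
\item[(c)] For every order $s>0$, every admissible sequence and every $C>1$,
the method is convergent and is order optimal for all $0<p\le2s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Propositions \ref{p41} and \ref{p42} show that (a) implies (b). Theorem
\ref{t34} and Proposition \ref{p35}(ii) show that (b) implies (c). Baire's
theorem shows that (c) implies (a).
\end{proof}

The negative alternative occurs for very simple equations. In Examples
\ref{e44} and \ref{e49} we use the functions
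\begin{equation}\label{f48}
u_t(\xi)=t^{-1/2}\phi(\xi/t),\qquad\phi\in C_c^\infty(0,1),\quad
\int_0^1\phi\,d\xi=1,\quad\int_0^1\xi\phi\,d\xi=0,
\end{equation}
where $0<t\le1$.

\begin{example}\label{e44}
(\emph{Divergence for a mildly ill-posed problem}). Let $X=Y=L^2(0,1)$,
\[
(Ax)(\xi)=\int_0^\xi\zeta\,x(\zeta)\,d\zeta,\qquad
B\sin(k\pi\xi)=k\sin(k\pi\xi),\qquad s=1 .
\]
Then $X_1=H_0^1(0,1)$ and $\|x\|_1=\|x'\|/\pi$. For $x\in X_1$ and $t\le1$,
integration by parts gives
\[
\frac12\int_t^1x^2\,d\xi\le\int_0^1(Ax)'\frac{x}{\xi+t}\,d\xi
\le\|Ax\|\bigl(t^{-1}\|x'\|+t^{-2}\|x\|\bigr).
\]
Also $\int_0^tx^2\,d\xi\le t^2\|x'\|^2$. It follows that $\omega_1(t^3)\le ct$.
Since $\|u_t\|$, $t\|u_t\|_1$ and $t^{-2}\|Au_t\|$ are positive constants, the
reverse inequality holds too. So \eqref{f42} holds with $\varrho(t)=t^2$.

Condition W1(ii) would force
$\operatorname{rank}Q_{K^3t^2}\le\operatorname{rank}P_t\le1/t$. Consider the
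$k$-dimensional space of those $x$ for which $Ax$ vanishes on $(0,\frac12)$
and is a combination of $\sin(2\pi j\xi)$, $1\le j\le k$, on $(\frac12,1)$. On
this space $\|x\|\le2\|(Ax)'\|\le4\pi k\|Ax\|$. Hence
$\operatorname{rank}Q_{1/(4\pi k)}\ge k$, and W1(ii) fails. By Theorem
\ref{t43}, for every admissible sequence and every $C>1$ we have
$\limsup_{\delta\to0}\Delta(x^\dagger,\delta)=\infty$ for all $x^\dagger$
outside a meagre subset of $L^2(0,1)$.
\end{example}

\begin{example}\label{e45}
(\emph{The doubling condition cannot be dropped}). In $\ell^2$ let
$Ae_k=a_ke_k$ and $Be_k=b_ke_k$, where $a_k=\e^{-k^2}$, $b_k=k$ for even $k$,
and $b_k=k^2$ for odd $k$. With $\varrho(t)=\exp(-t^{-2})$, the left half of
\eqref{f14} gives the upper bound in \eqref{f42}, and the $e_k$ with even $k$
give the lower bound.

Assumption W1 fails for every index function $\tilde\varrho$. Indeed, for
large odd $k$ it would imply
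\[
\e^{-k^2}\le K\tilde\varrho(2K/k^2)\le K\tilde\varrho\bigl(1/(2Kk)\bigr)
\le K^2\e^{-4k^2}.
\]
Nevertheless the method is convergent for every $s>0$. With
$\lambda_k=a_k^2b_k^{-2s}$, \eqref{f21} gives for $n\ge2$
\[
\|R_n\|\,\|D_{n-1}\|\le\kappa\sup_{j,k}\frac{a_j}{a_k}
\min\Bigl\{1,\frac{\lambda_k}{\lambda_j}\Bigr\}<\infty ,
\]
because the terms are at most $1$ for $k\le j$ and at most $\e^{-2j}j^{4s}$
for $k>j$. For finitely supported $x$ we have
$\|R_n\|\,\|D_{n-1}x\|=O(\sigma_n^{-1/2})$. So this quantity tends to $0$ for
every $x$. If $x^\dagger\ne0$, then by \eqref{f24} the stopping index $n$
tends to infinity as $\delta\to0$, uniformly in $y^\delta$, and
$(C-1)\delta\le\|D_{n-1}x^\dagger\|$. Thus $\delta\|R_n\|\to0$. Since the
operators are diagonal, $S_nx^\dagger\to x^\dagger$ as well.
\end{example}

\subsection{Smoothness beyond $2s$}
In this subsection $\varrho(t)=t^a$, so that \eqref{f34} reads
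\begin{equation}\label{f49}
\Delta(x^\dagger,\delta)\le cE^{a/(a+p)}\delta^{p/(a+p)}
\qquad(x^\dagger\in M_{p,E},\ 0<\delta\le E).
\end{equation}
We first turn this rate into a spectral decay estimate. Converse results of
this type go back to Neubauer \cite{ne97}.

\begin{proposition}\label{p46}
Assume W1 with $\varrho(t)=t^a$, and let \eqref{f49} hold for some
$0<p<2s+a$. Then
\begin{equation}\label{f410}
\|F(t)A\|\le ct^a,\qquad\|F(t)AG^p\|\le ct^{a+p}\qquad(t>0).
\end{equation}
\end{proposition}
\begin{proof}
With $z$ from \eqref{f28} we have
$\|F(t)Ax\|\le\|A(x-z)\|+t^{a+s}\|z\|_s\le ct^a\|x\|$. This is the first
estimate.

Let $\|x\|_p=1$, $f(t)=\|F(t)Ax\|$ and
$h(t)=\sup_{\tau\ge t}\tau^{-a-p}f(\tau)$. The function $h$ is nonincreasing,
and $h(t)\le\|A\|t^{-a-p}$. Let $t\le t_1$ and $n=n(t)$. By \eqref{f41} and
the first estimate, $f(t)\le ct^a\|x-S_nx\|$. By \eqref{f25} and \eqref{f49}
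with $E=\max\{1,\|A\|\}$,
\[
\|x-S_nx\|\le c\|D_nx\|^{p/(a+p)} .
\]
We split the spectrum of $TT^*$ at the points $(2^jt)^{2(a+s)}$ and use
\eqref{f21} and $p<2s+a$. This gives
\[
\|D_nx\|\le f(t)+c\sum_{j\ge0}2^{-2j(a+s)}f(2^{j+1}t)\le c\,h(t)\,t^{a+p}.
\]
Together these estimates yield $t^{-a-p}f(t)\le c\,h(t)^{p/(a+p)}$ for
$t\le t_1$. Since $h$ is nonincreasing, it follows that
$h(t)\le\max\{h(t_1),\,c\,h(t)^{p/(a+p)}\}$. So $h$ is bounded by a constant
that does not depend on $x$.
\end{proof}

\begin{theorem}\label{t47}
Assume W1 with $\varrho(t)=t^a$, and let $0<b<a$. Then the following
statements are equivalent.
\begin{enumerate}
\item[(a)] For some $s>0$, some admissible sequence and some $C>1$, the bound
\eqref{f49} holds with $p=2s+b$.
\item[(b)] There is a constant $c$ such that
\begin{equation}\label{f411}
\|x\|_{-b}\le c\,\|Ax\|^{b/a}\|x\|^{1-b/a}\qquad(x\in X).
\end{equation}
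\item[(c)] For every $s>0$, every admissible sequence and every $C>1$, the
bound \eqref{f49} holds for all $0<p\le2s+b$.
\end{enumerate}
\end{theorem}
\begin{proof}
The right side of \eqref{f411} is at most $ct^b(t^{-a}\|Ax\|+\|x\|)$. So (b)
implies W2, and (c) follows from Theorem \ref{t34}. Clearly (c) implies (a).

Assume (a). By density it suffices to prove \eqref{f411} for $x\in X_s$. Put
$F_j=F(2^{j+1})-F(2^j)$ for $j\in\mathbb Z$. Since $T$ is injective and
$TB^sx=Ax$, we have $B^sx=\sum_jT^*(TT^*)^{-1}F_jAx$, where the inverse is
taken on $\Ran(F_j)$. Applying $G^{s+b}$ gives
\[
G^bx=\sum_{j\in\mathbb Z}(F_jAG^p)^*\,(TT^*)^{-1}F_jAx .
\]
On $\Ran(F_j)$ the inverse of $TT^*$ has norm at most $2^{-2j(a+s)}$. Hence
\eqref{f410} yields
\[
\|x\|_{-b}\le c\sum_{j\in\mathbb Z}2^{j(b-a)}
\min\bigl\{\|Ax\|,\,2^{ja}\|x\|\bigr\}.
\]
We split the sum where $2^{ja}$ passes $\|Ax\|/\|x\|$. Since $0<b<a$, both
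parts are convergent geometric series, and \eqref{f411} follows.
\end{proof}

Thus, below Natterer's limit $2s+a$, the amount by which the range of optimal
rates exceeds $2s$ depends only on $A$ and $B$. It does not depend on $s$ or
on the parameters of the iteration.

\begin{example}\label{e48}
(\emph{The range $p\le2s$ is sharp}). In $\ell^2$ let $Be_k=ke_k$,
\[
v=\sum_{k\ge2}\frac{e_k}{\sqrt k\,\log k},\qquad Ux=x+(x,v)e_1,\qquad A=G^aU .
\]
Then $U^{-1}x=x-(x,v)e_1$. For $t\le1$ we have $(I-P_t)U=I-P_t$ and
$\|P_tUx\|\le t^{-a}\|Ax\|$, which gives \eqref{f27}. Also \eqref{f28} holds
with $z=U^{-1}P_tUx$. So W1 holds with $\varrho(t)=t^a$.

For $x=U^{-1}(I-P_t)v/\|(I-P_t)v\|$ we have $\|x\|\le c$, $\|Ax\|\le t^a$ and
\[
\|x\|_{-b}\ge|(x,e_1)|=\|(I-P_t)v\|\asymp|\log t|^{-1/2}\qquad(t\to0).
\]
Hence \eqref{f411} fails for all $0<b<a$. For every $s>0$, the bound
\eqref{f49} therefore holds for $p\le2s$ and fails for $2s<p<2s+a$.
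\end{example}

\begin{example}\label{e49}
(\emph{Mismatched boundary conditions}). Let $A$ be the inverse of
$-d^2/d\xi^2$ with Dirichlet conditions in $L^2(0,1)$. This is the test
operator of \cite[Section 6]{jt11}. In place of the sine scale used there,
take $B^2=I-d^2/d\xi^2$ with Neumann conditions. For $s=1$ the penalty is then
the usual norm of $H^1(0,1)$.

The left half of \eqref{f14} fails for every $\varrho$. Indeed, by Douglas'
lemma \cite{do66} it implies $\Ran(\varrho(G))\subset\Ran(A^*)$, and the
constant function $1$ is not in $\Ran(A^*)$. On the other hand, for
$0<b<\frac12$ both $\Ran(G^b)$ and $\Ran(A^{b/2})$ equal $H^b(0,1)$, see
\cite{fu67}. By Proposition \ref{p23}(ii), W1 and W2 hold with
$\varrho(t)=t^2$ for all such $b$.

For the functions \eqref{f48} we have
$Au_t(\xi)=-\int_\xi^1(\zeta-\xi)u_t(\zeta)\,d\zeta$, so that $\|Au_t\|=ct^2$.
There is $\varepsilon>0$ such that $(u_t,\cos k\pi\xi)\ge\sqrt t/2$ for
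$0\le k\le\varepsilon/t$. Therefore
\[
\|u_t\|_{-b}^2\ge c\,t\sum_{0\le k\le\varepsilon/t}(1+k)^{-2b}.
\]
For $b\ge\frac12$ this is not $O(t^{2b})$, and \eqref{f411} fails. By Theorems
\ref{t34} and \ref{t47}, the method is convergent, and \eqref{f49} holds for
$0<p<2s+\frac12$ and fails for $2s+\frac12\le p<2s+2$.
\end{example}

\section{Inverse heat conduction}\label{s5}

Let $\Omega\subset\mathbb R^d$ be bounded, open and connected, and let
$X=L^2(\Omega)$. Let $L=-\Delta$ be the Dirichlet Laplacian, with smallest
eigenvalue $\lambda_1$, and let $B=(L/\lambda_1)^{1/2}$. Comparison with cubes
shows that the $k$-th eigenvalue of $L$ is of order $k^{2/d}$. So condition
(i) of Proposition \ref{p35} holds.

\subsection{Variable coefficients}
Let $\Gamma$ be a measurable, symmetric, bounded and uniformly positive
definite matrix function on $\Omega$, and let $0\le V\in L^\infty(\Omega)$.
Let $H=-\operatorname{div}(\Gamma\nabla)+V$ be the self-adjoint operator with
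form domain $H_0^1(\Omega)$. The backward heat problem is \eqref{f11} with
$A=\e^{-H}$; the final time has been absorbed into the coefficients. This
problem is a standard motivation for allowing general functions $\varrho$ in
\eqref{f14}. However, \eqref{f14} holds only when $A$ is a function of $B$.

\begin{theorem}\label{t51}
The operator $A=\e^{-H}$ satisfies \eqref{f14} with some index function
$\varrho$ if and only if, almost everywhere, $\Gamma$ is a constant multiple of
the identity and $V$ is constant.
\end{theorem}
\begin{proof}
If $\Gamma=\beta I$ and $V$ is constant, take
$\varrho(t)=\exp(-\beta\lambda_1t^{-2})$. Conversely, assume \eqref{f14}. We
may assume $\varrho(1)\le1$. Then $\varrho(G)=\e^{-\Phi}$ with
$\Phi=\varphi(L)$, where $\varphi$ is increasing and nonnegative on
$[\lambda_1,\infty)$. We pass to complex valued functions, with the inner
product linear in its first argument.

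\emph{First step: $H-\Phi$ is bounded.} We use the three lines theorem, as in
a familiar proof of the Heinz inequality. Let $u$ and $w$ be finite
combinations of eigenfunctions of $L$ and of $H$, respectively. The entire
function
\[
f(\zeta)=\bigl(\e^{\zeta\Phi}u,\ \e^{-\bar\zeta H}w\bigr)
\]
is bounded in the strip $|\operatorname{Re}\zeta|\le1$. By \eqref{f14} we have
$|f|\le M\|u\|\|w\|$ on the line $\operatorname{Re}\zeta=1$ and
$|f|\le m^{-1}\|u\|\|w\|$ on the line $\operatorname{Re}\zeta=-1$. The three
lines theorem and Cauchy's estimates for $f'(0)$ and $f''(0)$ give
\begin{align}
|(\Phi u,w)-(u,Hw)|&\le c\|u\|\|w\|,\label{f51}\\
|(\Phi^2u,w)-2(\Phi u,Hw)+(u,H^2w)|&\le c\|u\|\|w\|.\label{f52}
\end{align}
The functions $u$ and $w$ range over cores of $\Phi$ and of $H$. So
\eqref{f51} shows that $u\in\mathcal D(H)$ and $\|(H-\Phi)u\|\le c\|u\|$.
Since both operators are self-adjoint, $H$ is a bounded perturbation of
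$\Phi$. Let $\mu_u$ be the spectral measure of $L$ at $u$. Comparing quadratic
forms, we get
\begin{equation}\label{f53}
\Bigl|\int_\Omega\Gamma\nabla u\cdot\nabla\bar u\,d\xi
-\int\varphi\,d\mu_u\Bigr|\le c\|u\|^2\qquad(u\in H_0^1(\Omega)).
\end{equation}
Inserting eigenfunctions shows that $\varphi(\lambda)\le c\lambda$ on the
spectrum of $L$.

\emph{Second step: $\Gamma=\beta I$.} Let $\chi\in C_c^\infty(\Omega)$ be real
with $\|\chi\|=1$, let $\theta\in\mathbb R^d$ be a unit vector, and let
$u=\chi\e^{ik\theta\cdot\xi}$ with real $k\to\infty$. By \eqref{f53},
\[
k^{-2}\int\varphi\,d\mu_u\longrightarrow
q:=\int_\Omega(\Gamma\theta\cdot\theta)\chi^2\,d\xi .
\]
The probability measure $\mu_u$ satisfies
$\int(\lambda-k^2)^2d\mu_u=\|(L-k^2)u\|^2=O(k^2)$. Fix $0<\varepsilon<1$. The
set where $|\lambda-k^2|>\varepsilon k^2$ has measure $O(k^{-2})$, and the
integral of $\lambda$ over this set is $O(1)$. Since $\varphi$ is increasing,
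\[
\bigl(1-O(k^{-2})\bigr)\,\varphi\bigl((1-\varepsilon)k^2\bigr)
\le\int\varphi\,d\mu_u\le\varphi\bigl((1+\varepsilon)k^2\bigr)+O(1).
\]
Letting $k\to\infty$ and then $\varepsilon\to0$, we see that
$\beta:=\lim_{\lambda\to\infty}\varphi(\lambda)/\lambda$ exists and equals
$q$. So $q$ is independent of $\chi$ and $\theta$, and $\Gamma=\beta I$ almost
everywhere.

\emph{Third step: $V$ is constant.} Now $H=\beta L+V$, so $\Phi-\beta L$ is a
bounded function of $L$. Hence \eqref{f14} also holds, with other constants,
for $\e^{-\beta L}$ in place of $\varrho(G)$. Thus \eqref{f52} holds with
$\Phi=\beta L$. Since $\mathcal D(H)=\mathcal D(L)$, the expression estimated
there equals
\[
(\Phi u,\Phi w)-2(\Phi u,Hw)+(Hu,Hw)
=\beta\bigl[(Vu,Lw)-(Lu,Vw)\bigr]+(Vu,Vw).
\]
By density in the graph norm,
\[
|(Vu,Lw)-(Lu,Vw)|\le c\|u\|\|w\|\qquad(u,w\in\mathcal D(L)).
\]
Take $u=\chi_1\e^{ik\xi_j}$ and $w=\chi_2\e^{ik\xi_j}$, where
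$\chi_1,\chi_2\in C_c^\infty(\Omega)$ are real and $\chi_2=1$ on the support
of $\chi_1$. The terms of order $k^2$ cancel, and
\[
(Vu,Lw)-(Lu,Vw)=2ik\int_\Omega V\,\partial_j(\chi_1\chi_2)\,d\xi+O(1).
\]
So $\int_\Omega V\partial_j\chi_1\,d\xi=0$ for all $j$ and $\chi_1$. As
$\Omega$ is connected, $V$ is constant.
\end{proof}

The angle condition imposes no such restriction.

\begin{corollary}\label{c52}
For all $\Gamma$ and $V$ as above, $A=\e^{-H}$ satisfies W1 and W2 with
$\varrho(t)=\exp(-t^{-2})$ and $b=1$. For every $s>0$ the method is
convergent. It is order optimal for $0<p\le2s+1$, with
\begin{equation}\label{f54}
\Delta(x^\dagger,\delta)\le cE\bigl(1+\log(E/\delta)\bigr)^{-p/2}
\qquad(x^\dagger\in M_{p,E},\ 0<\delta\le E).
\end{equation}
\end{corollary}
\begin{proof}
Let $G_1=H^{-1/2}$. Then $A=\varrho(G_1)$ and
$\Ran(G_1)=H_0^1(\Omega)=\Ran(G)$. Apply Proposition \ref{p23}(ii), Theorem
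\ref{t34} and Proposition \ref{p35}(i), and note that
$\psi_p^{-1}(\delta)\asymp(1+\log(1/\delta))^{-1/2}$ for $\delta\le1$.
\end{proof}

For $p\le1$, the set $M_{p,E}$ is contained in a logarithmic source set of
$A$, and the rate \eqref{f54} is classical for methods without a Hilbert scale
penalty \cite{ma94,ho00}. The corollary gives it for every $s>0$, and it
reaches every $p$ once $s$ is large enough, with no regularity of the
coefficients or of the boundary.

\subsection{Partial observation}
Let $\Omega$ have a smooth boundary, and let $O$ be a nonempty open set with
$\overline O\subset\Omega$. Suppose that the final temperature is measured on
$O$ only, so that
\[
A:L^2(\Omega)\to L^2(O),\qquad Ax=(\e^{-L}x)|_O .
\]
We use the spectral inequality of Lebeau and Robbiano \cite{lr95} in the form
given by Jerison and Lebeau \cite{jl99}: there is $c_3$ such that
\begin{equation}\label{f55}
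\|u\|_{L^2(\Omega)}\le c_3\e^{c_3/t}\|u\|_{L^2(O)}
\qquad(u\in\Ran(P_t),\ t>0).
\end{equation}

\begin{corollary}\label{c53}
For this operator the left half of \eqref{f14} fails for every index function.
Nevertheless, for every $s>0$ the method is convergent, and it is order optimal
with the bound \eqref{f54} for every $p>0$.
\end{corollary}
\begin{proof}
If the left half of \eqref{f14} held, then by Douglas' lemma the first
eigenfunction $e_1$ of $L$ would lie in $\Ran(A^*)$. So $e_1=\e^{-L}w$ for some
$w$ that vanishes outside $O$. But then $w=\e^{\lambda_1}e_1$, and $e_1$ has no
zeros in $\Omega$.

Let $\varrho(t)=\exp(-\lambda_1t^{-2})$, so that $\e^{-L}=\varrho(G)$. Since
$\|Ax\|\le\|\varrho(G)x\|$, \eqref{f28} holds with $z=P_tx$. By \eqref{f55},
\[
\varrho(t)\|P_tx\|\le\|P_{t/2}\,\varrho(G)x\|
\le c_3\e^{2c_3/t}\bigl(\|Ax\|+\varrho(t/2)\|x\|\bigr).
\]
Since $\varrho(t/2)=\varrho(t)^4$, this means that
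\[
\|P_tx\|\le\varepsilon(t)\Bigl(\frac{\|Ax\|}{\varrho(t/2)}+\|x\|\Bigr),
\qquad\varepsilon(t)=c_3\e^{2c_3/t}\varrho(t)^3 .
\]
The factor $\varepsilon(t)$ tends to $0$ faster than any power of $t$. In
particular $A$ is injective, and \eqref{f27} holds for small $t$. Since
$\|x\|_{-b}\le\|P_tx\|+t^b\|x\|$, Assumption W2 holds for every $b$. Theorem
\ref{t34} and Proposition \ref{p35}(i) complete the proof.
\end{proof}

\end{document}
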